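# Confidence Level Independent Subsampling Probabilities for Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In softmax regression with $K+1$ categories and $d$ covariates, the scaled prediction error of the inverse probability weighted subsample estimator is asymptotically a Gaussian quadratic form. Yao, Zou and Wang found the subsampling probabilities that minimize its mean. We determine how far other probabilities can improve the quantiles of this limit law. At a fixed confidence level of at least $91.7\%$, the gain is at most a factor $(1+z)^2/(4z)$, where $z$ is the two-sided normal critical value. This constant is sharp as $Kd\to\infty$. Over all levels the gain is unbounded once $Kd\ge2$. We construct one set of probabilities that is within the factor $\sum_{j=1}^{Kd}(j-1)^{j-1}/j^j\le1+e^{-1}\log(Kd)$ of optimal at every level simultaneously. This factor is the best possible for every $K$ and $d$. For levels of at least $91.7\%$, the best dimension-free factor is exactly $2$.

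## 1 Introduction

A subsample is usually drawn once, so the chance of a large prediction error matters as well as its average size. For softmax regression, Yao et al. [2023] derived the limit law of this error. They minimized its mean and obtained probabilities $\pi^{\mathrm P}$ that do not depend on the model constraint. A user who wants a small error with a given confidence would minimize a quantile instead, and the answer then depends on the confidence level. Working with the same estimator and the same limit law, this paper

- finds the largest possible improvement on $\pi^{\mathrm P}$ at each confidence level of at least $91.7\%$ (Theorem 1);
- finds, for every $K$ and $d$, the exact worst-case cost of using one set of probabilities for all levels, together with probabilities that attain it (Theorem 2);
- shows that this cost is at most $2$, and tends to $2$ as $Kd\to\infty$, when only levels of at least $91.7\%$ are required (Theorem 3).

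Optimal subsampling based on the trace of an asymptotic covariance matrix was developed by Wang et al. [2018] and extended to softmax regression by Yao and Wang [2019]. Imberg et al. [2023] gave optimality conditions for general criteria, including D-, E- and invariant linear criteria. These works optimize one criterion at a time.

In classical design, maximizing the probability of a small error is known as distance optimality [Sinha, 1970, Liski et al., 1999]. Designs that are optimal at every radius have been found there for special models. Theorem 2 gives the sharp approximate version for arbitrary data. Simultaneous near-optimality for families of concave criteria was studied by Harman [2004] and, with logarithmic guarantees in resource allocation, by Goel and Meyerson [2006]. To our knowledge, the constants in Theorems 1–3 are new. Proofs are in the Appendix.

## 2 Softmax Regression and the Limiting Prediction Error

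Let the full data be $\{\mathbf x_i,\mathbf y_i\}_{i=1}^N$, where $\mathbf x_i\in\mathbb R^d$ and $\mathbf y_i$ indicates one of the categories $0,\dots,K$. Put $m=Kd$.

- The model probabilities are
$$p_k(\mathbf x,\boldsymbol\beta)=\frac{\exp(\mathbf x^{\mathrm T}\boldsymbol\beta_k)}{\sum_{l=0}^K\exp(\mathbf x^{\mathrm T}\boldsymbol\beta_l)},\qquad \boldsymbol\beta_0=\mathbf 0 .$$
They form the vector $\boldsymbol p_i(\boldsymbol\beta)$ at $\mathbf x_i$. A superscript $\circ$ deletes the entry of category $0$.
- We assume throughout that the $\mathbf x_i$ are nonzero and span $\mathbb R^d$, and that the maximum likelihood estimator $\hat{\boldsymbol\beta}_{\rm full}$ exists. A dataset is *exactly fitted* if, at each covariate value, the observed category frequencies equal the fitted probabilities.
- We draw $n$ points with replacement using positive probabilities $\pi=(\pi_1,\dots,\pi_N)$. The estimator $\hat{\boldsymbol\beta}_{\rm sub}$ maximizes their log-likelihood with weights $1/\pi_i$.

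Let $\mathbf B_i=\partial\boldsymbol p_i/\partial\boldsymbol\beta^{\mathrm T}$. With everything evaluated at $\hat{\boldsymbol\beta}_{\rm full}$, define
$$\mathbf M_N=\frac1N\sum_{i}\{\operatorname{diag}(\boldsymbol p_i^\circ)-\boldsymbol p_i^\circ\boldsymbol p_i^{\circ\mathrm T}\}\otimes\mathbf x_i\mathbf x_i^{\mathrm T},\qquad \boldsymbol\Omega_N=\frac1N\sum_i\mathbf B_i^{\mathrm T}\mathbf B_i,$$
$$\mathbf u_i=\frac1N\boldsymbol\Omega_N^{1/2}\mathbf M_N^{-1}\{(\mathbf y_i^\circ-\boldsymbol p_i^\circ)\otimes\mathbf x_i\},\qquad \boldsymbol\Sigma(\pi)=\sum_i\frac{\mathbf u_i\mathbf u_i^{\mathrm T}}{\pi_i}.$$
The $\mathbf u_i$ are nonzero. Let $r\le m$ be the dimension of their span, and let $\lambda_1(\pi)\ge\dots\ge\lambda_r(\pi)$ be the positive eigenvalues of $\boldsymbol\Sigma(\pi)$.

Theorem 2 of Yao et al. [2023] states the following. Under the conditions of Theorem 1 of Yao and Wang [2019], given the full data and as $n,N\to\infty$,
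$$\frac nN\sum_{i=1}^N\|\boldsymbol p_i(\hat{\boldsymbol\beta}_{\rm sub})-\boldsymbol p_i(\hat{\boldsymbol\beta}_{\rm full})\|^2\ \overset a\sim\ Q(\pi)=\sum_{j=1}^r\lambda_j(\pi)Z_j^2 ,\tag{1}$$
where the $Z_j$ are independent standard normal variables and $\overset a\sim$ denotes equality of asymptotic distributions. The mean of $Q(\pi)$ is minimized by $\pi_i^{\mathrm P}\propto\|\mathbf u_i\|$.

All our theorems are statements about $Q(\pi)$. A linear reparametrization applies one orthogonal map to all the $\mathbf u_i$. Hence every criterion based on the $\lambda_j(\pi)$ is independent of the model constraint.

For nonnegative weights $\lambda$, let $q_\delta(\lambda)$ be the $(1-\delta)$-quantile of $\sum_j\lambda_jZ_j^2$, and write $q_\delta(\pi)=q_\delta(\lambda(\pi))$. For a nonempty set $\Delta\subseteq(0,1)$, define
$$R_\Delta(\pi)=\sup_{\delta\in\Delta}\ \sup_{\pi'}\ \frac{q_\delta(\pi)}{q_\delta(\pi')}.$$
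By (1), this is asymptotically the factor by which a subsample drawn with $\pi$ must be enlarged to match every competitor at every confidence level $1-\delta$ with $\delta\in\Delta$.

## 3 Optimal Subsampling at a Fixed Confidence Level

Let $z_\delta=\Phi^{-1}(1-\delta/2)$ and $\delta_0=\mathbb P(\chi_1^2>3)=0.0832\ldots$

**Theorem 1.** *Let $0<\delta\le\delta_0$. For every dataset,*
$$R_{\{\delta\}}(\pi^{\mathrm P})\le\kappa_\delta=\frac{(1+z_\delta)^2}{4z_\delta}.$$
*For every $C<\kappa_\delta$ and all $K,d$ with $Kd$ sufficiently large, some exactly fitted dataset has $R_{\{\delta\}}(\pi^{\mathrm P})>C$.*

The constant is explained by the following example. Lemma 2 realizes it as a limit of softmax datasets.

- There are $m$ strata. Giving stratum $j$ total probability $\rho_j$ produces the weight $c_j^2/\rho_j$ in (1), and $\pi^{\mathrm P}$ takes $\rho_j\propto c_j$.
- Let $c_1=1/z_\delta$ and $c_2=\dots=c_m=1/(m-1)$. For large $m$, the last $m-1$ strata contribute an almost constant error.
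- Under $\pi^{\mathrm P}$ the quantile tends to $(1+z_\delta)^2/z_\delta$.
- If half of the probability goes to stratum 1 and the rest is shared equally, the quantile tends to $4$.

## 4 Confidence Level Independent Subsampling Probabilities

The constant $\kappa_\delta$ is unbounded as $\delta\to0$. We now look for probabilities that serve many levels at once.

### 4.1 All confidence levels

With $0^0=1$, define
$$\omega_j=\frac{(j-1)^{j-1}}{j^j},\qquad C_m=\sum_{j=1}^m\omega_j=1+\frac14+\frac4{27}+\dots+\omega_m ,$$
and let
$$\pi^{\mathrm S}\in\arg\min_\pi\ \sum_{j=1}^r\omega_j\log\lambda_j(\pi).\tag{2}$$
For comparison, let $\pi^{\mathrm D}$ be D-optimal, that is, a minimizer of $\sum_j\log\lambda_j(\pi)$.

**Theorem 2.** *Let $K,d\ge1$ and $m=Kd$.*

1. *For every dataset, $R_{(0,1)}(\pi^{\mathrm S})\le C_m$. Equivalently,*
$$\mathbb P\{Q(\pi^{\mathrm S})>C_mt\}\le\mathbb P\{Q(\pi)>t\}\qquad\text{for all }\pi\text{ and all }t>0 .$$
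2. *For every $C<C_m$, there is an exactly fitted dataset on which every $\pi$ has $R_{(0,1)}(\pi)>C$.*
3. *The supremum of $R_{(0,1)}(\pi^{\mathrm D})$ over datasets is $m$. If $m\ge2$, the supremum of $R_{(0,1)}(\pi^{\mathrm P})$ is infinite.*

- Part 1 is a stochastic ordering. It gives $\mathbb E\,h\{Q(\pi^{\mathrm S})/C_m\}\le\mathbb E\,h\{Q(\pi)\}$ for every $\pi$ and every nondecreasing loss $h\ge0$.
- We have $C_m\le1+e^{-1}\log m$ and $C_m=e^{-1}\log m+O(1)$.
- Part 2 covers probabilities that depend on the full data in any way.

### 4.2 High confidence levels

The proof of Theorem 2(2) uses the lower tail of $Q$. When only high confidence levels matter, the dependence on $m$ can be removed. Let
$$\pi^{\mathrm U}\in\arg\min_\pi\ \Big\{\log\lambda_1(\pi)+\log\sum_{j=1}^r\lambda_j(\pi)\Big\}.\tag{3}$$

**Theorem 3.** *For every dataset,*
$$R_{(0,\delta_0]}(\pi^{\mathrm U})\le2\qquad\text{and}\qquad\mathbb E\,Q(\pi^{\mathrm U})\le2\,\mathbb E\,Q(\pi^{\mathrm P}).$$
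*For every $C<2$ and all $K,d$ with $Kd$ sufficiently large, there is an exactly fitted dataset on which every $\pi$ has $R_{(0,\delta_0]}(\pi)>C$.*

We do not claim that $\delta_0$ is the largest value for which Theorems 1 and 3 hold. The upper bounds allow an intercept, but the extremal datasets have none when $K\ge2$.

## 5 Practical Implementation

By Lemma 1, problems (2) and (3) are convex. Once the $\mathbf u_i$ are available, either objective can be evaluated in $O(Nm^2+m^3)$ time.

Suppose that the positive eigenvalues at the optimum are simple, with unit eigenvectors $\mathbf v_j$. Since $\partial\lambda_j/\partial\pi_i=-(\mathbf v_j^{\mathrm T}\mathbf u_i)^2/\pi_i^2$, the Lagrange conditions are
$$\pi_i^{\mathrm S}\propto\Big\{\sum_j\frac{\omega_j}{\lambda_j}(\mathbf v_j^{\mathrm T}\mathbf u_i)^2\Big\}^{1/2},\qquad \pi_i^{\mathrm U}\propto\Big\{\frac{(\mathbf v_1^{\mathrm T}\mathbf u_i)^2}{\lambda_1}+\frac{\|\mathbf u_i\|^2}{\sum_j\lambda_j}\Big\}^{1/2}.$$
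Both have the form of $\pi^{\mathrm P}$ with a different norm for $\mathbf u_i$.

The $\mathbf u_i$ can be approximated from a pilot estimate, as in the two-stage algorithm of Yao et al. [2023]. Our theorems concern the exact probabilities and do not analyze the pilot error.

## 6 Numerical Example

The values below are computed from the formulas.

| Confidence level | $\kappa_\delta$ | $m$ | $C_m$ |
|---|---|---|---|
| 95% | 1.118 | 2 | 1.250 |
| 99% | 1.241 | 5 | 1.586 |
| 99.9% | 1.399 | 10 | 1.840 |

- On no dataset can other probabilities lower the 95th percentile of $Q(\pi^{\mathrm P})$ by more than $10.6\%$. At these customary levels, $\pi^{\mathrm P}$ leaves little to gain.
- The forest cover type model in Yao et al. [2023] has 7 categories and 10 covariates, so $m\le66$ even with an intercept. Theorem 2 guarantees a factor below $2.55$ at all levels. At $m=66$, the sharp guarantee for D-optimal probabilities is $66$.

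## Appendix: Proofs

### A.1 Eigenvalue inequalities

We work in the span of the $\mathbf u_i$. There $\boldsymbol\Sigma(\pi)\succeq\sum_i\mathbf u_i\mathbf u_i^{\mathrm T}\succ0$, and $\lambda_1(\pi)\to\infty$ if some $\pi_i\to0$. Hence all the minimizers above exist. Put $\mu_j(\pi)=1/\lambda_j(\pi)$.

The next lemma adapts to ordered eigenvalues the first-order argument behind the bargaining solution of Nash [1950].

**Lemma 1.** *Let $\Psi$ be concave and differentiable on $(0,\infty)^r$. Suppose that $\partial_1\Psi(\mu)\ge\dots\ge\partial_r\Psi(\mu)\ge0$ whenever $\mu_1\le\dots\le\mu_r$. Then $\pi\mapsto\Psi(\mu(\pi))$ is concave, and every maximizer $\pi^*$ satisfies*
$$\nabla\Psi(\mu(\pi^*))^{\mathrm T}\{\mu(\pi)-\mu(\pi^*)\}\le0\qquad\text{for all }\pi .$$

*Proof.* Weighted least squares gives
$$\mathbf v^{\mathrm T}\boldsymbol\Sigma(\pi)^{-1}\mathbf v=\min\Big\{\sum_i\pi_i\xi_i^2:\ \sum_i\xi_i\mathbf u_i=\mathbf v\Big\},$$
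which is concave in $\pi$. By Ky Fan's principle, $\sum_{j\le k}\mu_j(\pi)$ is the minimum of $\sum_{j\le k}\mathbf v_j^{\mathrm T}\boldsymbol\Sigma(\pi)^{-1}\mathbf v_j$ over orthonormal systems. So it is concave too.

For $0\le s\le1$, put $\nu=(1-s)\mu(\pi')+s\mu(\pi)$ and $\bar\mu=\mu((1-s)\pi'+s\pi)$. All partial sums of $\nu-\bar\mu$ are nonpositive. Concavity of $\Psi$ and summation by parts give
$$\Psi(\nu)\le\Psi(\bar\mu)+\nabla\Psi(\bar\mu)^{\mathrm T}(\nu-\bar\mu)\le\Psi(\bar\mu).$$
Since $\Psi$ is concave, this proves the first claim. With $\pi'=\pi^*$ it gives $\Psi(\nu)\le\Psi(\mu(\pi^*))$. Differentiating at $s=0$ proves the second. ∎

The lemma applies to $-\sum_j\mu_j^{-1}$, $\sum_j\omega_j\log\mu_j$, $\sum_j\log\mu_j$ and $\log\mu_1-\log\sum_j\mu_j^{-1}$. For the second function, note that
$$\omega_j=\max_{0\le x\le1}x^{j-1}(1-x)$$
decreases in $j$. Write $\lambda^{\mathrm P}=\lambda(\pi^{\mathrm P})$, and similarly for the other probabilities. For every $\lambda=\lambda(\pi)$ we obtain
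$$\sum_j\frac{(\lambda_j^{\mathrm P})^2}{\lambda_j}\le\sum_j\lambda_j^{\mathrm P},\tag{4}$$
$$\sum_j\omega_j\frac{\lambda_j^{\mathrm S}}{\lambda_j}\le C_r,\qquad\sum_j\frac{\lambda_j^{\mathrm D}}{\lambda_j}\le r,\tag{5}$$
$$\frac{\lambda_1^{\mathrm U}}{\lambda_1}+\frac{\sum_j\lambda_j^{\mathrm U}}{\sum_j\lambda_j}\le2.\tag{6}$$
For (6) we also used $\sum_j(\lambda_j^{\mathrm U})^2/\lambda_j\ge(\sum_j\lambda_j^{\mathrm U})^2/\sum_j\lambda_j$.

### A.2 Extremal datasets

Below, $\rho$ and $\rho'$ denote probability vectors with $m$ positive entries.

**Lemma 2.** *Fix $K,d\ge1$ and $c\in(0,\infty)^m$. There are exactly fitted datasets $\mathcal D_L$ and a constant $\gamma>0$ with the following properties as $L\to\infty$. Here $\lambda^\rho$ is the decreasing rearrangement of $(\gamma c_j^2/\rho_j)_{j\le m}$.*

*(a) For every $\rho$, there are probabilities $\pi_L$ with $\lambda(\pi_L)\to\lambda^\rho$. If $\rho\propto c$, one can take $\pi_L=\pi^{\mathrm P}$.*

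*(b) Suppose that $R_\Delta(\pi_L)\le C$ for infinitely many $L$. Then, along a subsequence, $\lambda(\pi_L)$ has a limit that is coordinatewise at least $\lambda^\rho$ for some $\rho$. Every such $\rho$ satisfies*
$$q_\delta(\lambda^\rho)\le C\,q_\delta(\lambda^{\rho'})\qquad\text{for all }\rho'\text{ and all }\delta\in\Delta.\tag{7}$$

*Proof.* Index the strata by $j=(l,h)$ with $1\le l\le K$ and $1\le h\le d$. For an integer $L\ge2$, give stratum $(l,h)$ the covariate $L^l\mathbf e_h$, and set
$$\beta_{kh}=L^{K-k}\log(1-L^{-K}).$$
In this stratum, the odds of category $k\ge1$ against category $0$ are the rational number $(1-L^{-K})^{L^{K+l-k}}$. They tend to $1$ if $k>l$ and to $e^{-1}$ if $k=l$. They are at most $\exp(-L^{l-k})$ if $k<l$.

Give the strata rational relative frequencies tending to positive limits $w_j$, chosen below. Within each stratum, let the category frequencies equal the model probabilities. The score vanishes at $\boldsymbol\beta$ and the log-likelihood is strictly concave. So $\hat{\boldsymbol\beta}_{\rm full}=\boldsymbol\beta$ and the dataset is exactly fitted.

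Use the parameters $\vartheta_{kh}=L^k\beta_{kh}$, which leaves the eigenvalues unchanged. The $k$th logit in stratum $(l,h)$ is $L^{l-k}\vartheta_{kh}$. For $k\ne l$, both $L^{l-k}p_k$ and $L^{2(l-k)}p_k$ tend to zero, while $p_l$ tends to some $\bar p_l\in(0,1)$. Since $\partial\boldsymbol p/\partial\vartheta_{kh}=L^{l-k}p_k(\mathbf e_k-\boldsymbol p)$, we get
$$\mathbf M_N\to\operatorname{diag}\{w_{lh}\bar p_l(1-\bar p_l)\},\qquad\boldsymbol\Omega_N\to\operatorname{diag}(w_{lh}\sigma_l^2),$$
where $\sigma_l>0$ does not depend on $w$.

A *cell* $(j,y)$ consists of the observations in stratum $j$ with category $y$. They share the same $\mathbf u_i$, and we write $\mathbf U_{jy}$ for the sum of these vectors. The cell's score multiplied by $p_y$ has entries $p_yL^{l-k}(1_{\{y=k\}}-p_k)$, which tend to zero for $k\ne l$. Therefore
$$\mathbf U_{jy}\to\sqrt{w_j}\,\alpha_{ly}\,\mathbf e_j ,$$
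where the $\alpha_{ly}$ do not depend on $w$ and $\alpha_{ll}\ne0$. Choose $w$ and $\gamma$ so that $\sqrt{w_j}\sum_y|\alpha_{ly}|=\sqrt\gamma\,c_j$ for every $j$.

(a) Give stratum $j$ total probability $\rho_j$, shared in proportion to $\|\mathbf u_i\|$. Then
$$\boldsymbol\Sigma(\pi_L)=\sum_j\frac{\sum_y\|\mathbf U_{jy}\|}{\rho_j}\sum_y\frac{\mathbf U_{jy}\mathbf U_{jy}^{\mathrm T}}{\|\mathbf U_{jy}\|}\to\operatorname{diag}(\gamma c_j^2/\rho_j).$$
In particular, $r=m$ for large $L$. The probabilities $\pi^{\mathrm P}$ have this form, with stratum totals tending to $c_j/\sum_kc_k$.

(b) Since $q_\delta(\lambda)\ge z_\delta^2\lambda_1$, comparison with (a) shows that $\boldsymbol\Sigma(\pi_L)$ is bounded. Pass to a subsequence along which it converges, as do the total cell probabilities $\pi_{jy}$. By the Cauchy–Schwarz inequality within cells,
$$\boldsymbol\Sigma(\pi_L)\succeq\sum_{j,y}\mathbf U_{jy}\mathbf U_{jy}^{\mathrm T}/\pi_{jy}.$$
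So cells with $\alpha_{ly}\ne0$ have positive limiting probability, and the limiting stratum totals $\rho_j$ are positive. Drop the other cells and apply Cauchy–Schwarz within strata. This gives $\lim\boldsymbol\Sigma(\pi_L)\succeq\operatorname{diag}(\gamma c_j^2/\rho_j)$. Finally, (7) follows from (a), because $q_\delta$ is continuous and nondecreasing in each weight. ∎

### A.3 Upper quantiles as functions of the weights

The next lemma is a tool for Theorems 1 and 3. We claim no novelty for it and do not optimize its range of $\delta$. Its proof uses the exponential convolution technique of Székely and Bakirov [2003]. It also uses the fact that every finite sum of independent gamma variables has a unimodal density [Roosta-Khorasani and Székely, 2015, Theorem 4]. Step 1 is a version of Lemma 6 in the latter paper.

**Lemma 3.** *If $\delta\le\delta_0$, then $q_\delta$ is convex on $[0,\infty)^r$, and $1\le\partial q_\delta/\partial\lambda_j\le z_\delta^2$ on $(0,\infty)^r$.*

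*Proof.* By continuity we may take $\delta<\delta_0$. Put $b_j=2\lambda_j$. Let $f$ be the density of $\sum_j\lambda_jZ_j^2$, whose Laplace transform is $\prod_j(1+b_js)^{-1/2}$, and let $T(t)=\int_t^\infty f$.

A subscript $a$ on a density denotes convolution with the exponential density of mean $a$. Primes denote derivatives in $t$. These densities are positive and smooth in $t>0$ and in the scales. Comparing Laplace transforms gives, for $a\ne b$,
$$f=f_a+af_a',\qquad\partial_af_a=-f_{aa}',\qquad f_{ab}=\frac{af_a-bf_b}{a-b},\qquad-f_{ab}'=\frac{f_a-f_b}{a-b},\tag{8}$$
$$2tf=\sum_kb_kf_{b_k},\qquad2tf_a=\sum_kb_kf_{ab_k}+2af_{aa}.\tag{9}$$
Write $G_j=f_{b_j}$ and $\mathbf H=4\nabla_{\mathbf b}^2T$. In the same way, $\partial T/\partial b_j=G_j/2$ and
$$H_{jk}=\frac{G_j-G_k}{b_j-b_k}\quad(b_j\ne b_k),\qquad H_{jj}=-3f_{b_jb_j}',\qquad(\mathbf H\mathbf b)_j=-2(tG_j)'.\tag{10}$$
The last identity holds because $G_j$ is homogeneous of degree $-1$ in $(t,\mathbf b)$. Assume for now that $b_1>\dots>b_r>0$, and put $F=f_{b_1b_1}$.

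**Step 1. If $F'(t)\le0$, then $f_{aa}'(t)\le0$ for all $0<a\le b_1$.**

For a unimodal density $\varphi$,
$$a^2\varphi_a'(t)=\int_0^\infty\{\varphi(t)-\varphi(t-u)\}e^{-u/a}\,du .$$
The expression in braces is nonpositive up to some $u_0$ and nonnegative afterwards. Hence the integral at $a\le b_1$ is at most $e^{-u_0(1/a-1/b_1)}$ times the integral at $b_1$. Apply this first to $\varphi=f_{b_1}$ and then to $\varphi=f_a$.

**Step 2. If $F'(t)\le0$, then $\mathbf h^{\mathrm T}\mathbf H\mathbf h\ge0$ whenever $\sum_jG_jh_j=0$.**

The equation
$$\sum_j\frac{b_j^2G_j}{a-b_j}=0\tag{11}$$
has one root $a$ between each pair of consecutive $b_j$. For such a root, put $\theta_j=b_j/(a-b_j)$ and $h_j^{(a)}=b_j\theta_j$, so that $\sum_jG_jh_j^{(a)}=0$. For distinct roots $a$ and $\tilde a$, partial fractions give
$$\sum_j\frac{b_j^2G_j}{(a-b_j)(\tilde a-b_j)}=0.\tag{12}$$
Thus the $r-1$ vectors $\mathbf h^{(a)}$ are orthogonal for the weights $G_j/b_j^2$ and form a basis of the hyperplane.

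By (8) and (10),
$$\begin{aligned}(\mathbf H\mathbf h^{(a)})_j&=\theta_j(\mathbf H\mathbf b)_j+\sum_{k\ne j}H_{jk}b_k(\theta_k-\theta_j)\\&=\frac1{a-b_j}\Big\{2(t-b_j)G_j-2tf+a\sum_k\theta_k(G_k-G_j)\Big\}.\end{aligned}$$
Equations (9) and (11) give $a\sum_k\theta_kG_k=2tf$. Hence
$$(\mathbf H\mathbf h^{(a)})_j=2G_j+\frac{\Lambda(a)G_j}{a-b_j},\qquad\Lambda(a)=2t-2a-a\sum_k\theta_k .$$
By (12), the quadratic form of $\mathbf H$ is diagonal in this basis. Its diagonal entries are positive multiples of the $\Lambda(a)$.

Substitute the formula for $f_{ab_k}$ into the second identity of (9) and use (11). This gives
$$\Lambda(a)f_a=2a(f_{aa}-f_a)=-2a^2f_{aa}',$$
which is nonnegative by Step 1.

**Step 3. The function $v=fF/G_1^2$ is nonincreasing in $t$.**

Adding a constant $s>-1/b_1$ to every rate $1/b_j$ multiplies $f$, $G_1$ and $F$ by $e^{-st}$ and by constants in geometric progression. This leaves $v$ unchanged. Given $t$, choose $s=F'(t)/F(t)$, which is allowed because $F+b_1F'=G_1>0$. We may therefore assume $F'(t)=0$, and so $H_{11}=0$.

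By (9), Step 2 applies to $\mathbf h=\mathbf e_1-G_1\mathbf b/(2tf)$. Using (9) and (10),
$$0\le\mathbf h^{\mathrm T}\mathbf H\mathbf h=\frac{2G_1(tG_1)'}{tf}-\frac{G_1^2(t^2f)'}{t^2f^2}=\Big(\frac{G_1^2}f\Big)'.$$
Together with $F'(t)=0$, this gives $v'(t)\le0$.

**Step 4. We have $F'(q_\delta)<0$.**

Scale so that $b_1=1$, and use induction on $r$. If $r=1$, then $F$ is the gamma density of shape $5/2$. Its mode is $3/2$, while $q_\delta=z_\delta^2/2>3/2$.

For $r\ge2$, regard $\psi(b)=F'(q_\delta)$ as a function of $b=b_r\in(0,b_{r-1})$. The gamma density of shape $5/2$ has a bounded continuous derivative and is a convolution factor of $F$. So $\psi$ extends continuously to $b=0$, where it is negative by induction. It suffices to show that $\psi'<0$ at every zero of $\psi$.

At such a zero put $t=q_\delta$, and divide all densities by $F(t)$. Let $\xi=-F''(t)$, $\zeta=-F_b''(t)$ and $\eta=b(1-b)$. The identities $F=F_b+bF_b'$, $f_1=F+F'$ and $f=f_1+f_1'$ give, at $t$,
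$$f_1=1,\quad f=1-\xi,\quad F_b=1-b^2\zeta,\quad f_{1b}=1+\eta\zeta,\quad f_b=1-(1-b)^2\zeta .$$

The function $e^uF'(u)$ has derivative $e^uf_1'(u)$, so it is unimodal. It vanishes at $0$ and at $t$, so $F$ is nondecreasing on $[0,t]$. Thus $F_b(t)<F(t)$, and $\zeta>0$.

By Step 3, $f_1^2\le fF/v(t)$ on $(0,t]$. Convolving and applying Cauchy–Schwarz gives $v(t)f_{1b}^2\le f_bF_b$ at $t$, that is,
$$(1-\xi)(1+\eta\zeta)^2\le(1+\eta\zeta)^2-\zeta .$$
So $\zeta\le\xi(1+\eta\zeta)^2$, and in particular $\xi>0$. Since $f_b>0$, we have $(1-b)^2\zeta<1$, and hence
$$(1+\eta\zeta)^2<1+2\eta\zeta+b^2\zeta=f_b+\zeta .$$
It follows that $\zeta f<\xi f_b$. Now $\partial q_\delta/\partial b=f_b/(2f)$ and $\partial F/\partial b=-F_b'/2$. Therefore $\psi'(b)$ is a positive multiple of $\zeta-\xi f_b/f$, which is negative.

**Step 5. Conclusion.**

Differentiate $T(q_\delta)=\delta$ twice in a direction $\mathbf h$ with $\sum_jG_jh_j=0$. By Steps 2 and 4,
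$$4f\,\mathbf h^{\mathrm T}(\nabla_{\mathbf b}^2q_\delta)\mathbf h=\mathbf h^{\mathrm T}\mathbf H\mathbf h\ge0 .$$
Homogeneity gives $(\nabla_{\mathbf b}^2q_\delta)\mathbf b=\mathbf 0$, so the Hessian is positive semidefinite. By symmetry and continuity this holds at all positive weights, and $q_\delta$ is convex on the closed orthant.

By (8) and Steps 1 and 4, $f_a(q_\delta)$ is nondecreasing in $a\in(0,b_1]$. Its limit at $a=0$ is $f(q_\delta)$. Thus $\partial q_\delta/\partial\lambda_j=G_j/f\ge1$, and this extends to ties by continuity. Convexity and homogeneity give $q_\delta(\lambda+s\mathbf e_j)\le q_\delta(\lambda)+sz_\delta^2$ for $s>0$, which proves the upper bound. ∎

Integrating the lower bound on the derivatives gives, for $\delta\le\delta_0$ and any index $k$,
$$q_\delta(\lambda)\ge z_\delta^2\lambda_k+\sum_{j\ne k}\lambda_j.\tag{13}$$

### A.4 Proof of Theorem 1

Write $z=z_\delta$ and $g=\nabla q_\delta(\lambda^{\mathrm P})$, so that $1\le\sqrt{g_j}\le z$. Put $\tau=\sum_j\lambda_j^{\mathrm P}$ and $A=\sum_j\sqrt{g_j}\,\lambda_j^{\mathrm P}$. Homogeneity gives $q_\delta(\lambda^{\mathrm P})=\sum_jg_j\lambda_j^{\mathrm P}$.

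For any $\lambda=\lambda(\pi)$, convexity, Cauchy–Schwarz and (4) give
$$q_\delta(\lambda)\ge\sum_jg_j\lambda_j\ge\frac{A^2}{\sum_j(\lambda_j^{\mathrm P})^2/\lambda_j}\ge\frac{A^2}\tau .$$
We finish as in the usual proof of the Kantorovich inequality. Since $g_j+z\le(1+z)\sqrt{g_j}$,
$$4z\tau\,q_\delta(\lambda^{\mathrm P})\le\{q_\delta(\lambda^{\mathrm P})+z\tau\}^2\le(1+z)^2A^2 .$$
These two displays prove the upper bound.

For sharpness, apply Lemma 2(a) with $c_1=1/z$ and $c_j=1/(m-1)$ for $j\ge2$. Let $\rho\propto c$. Let $\rho_1'=1/2$, with the other entries of $\rho'$ equal. After division by $\gamma$, the two quadratic forms are
$$\Big(1+\frac1z\Big)\Big(\frac{Z_1^2}z+\frac{\chi_{m-1}^2}{m-1}\Big)\qquad\text{and}\qquad2\Big(\frac{Z_1^2}{z^2}+\frac{\chi_{m-1}^2}{m-1}\Big).$$
As $m\to\infty$, their quantiles tend to $(1+z)^2/z$ and $4$. Given $C<\kappa_\delta$, take $m$ large and then $L$ large. ∎

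### A.5 Proof of Theorem 2

The weights satisfy $\prod_{j\le k}\omega_j=k^{-k}$. Telescoping weights of this kind come from Pólya's proof of Carleman's inequality [Hardy et al., 1952].

**Part 1.** Let $\lambda=\lambda(\pi)$ and $k\le r$. By (5) and the arithmetic–geometric mean inequality,
$$\prod_{j\le k}\frac{\omega_j\lambda_j^{\mathrm S}}{\lambda_j}\le\Big(\frac{C_m}k\Big)^k,\qquad\text{so}\qquad\prod_{j\le k}\lambda_j^{\mathrm S}\le\prod_{j\le k}(C_m\lambda_j).$$
Thus $\log\lambda^{\mathrm S}$ is weakly majorized by $\log(C_m\lambda)$.

It is known that this implies stochastic ordering; see Yu [2011]. We recall the argument. The variable $\log Z_j^2$ has a log-concave density, and the set $\{(s,y):\sum_je^{s_j+y_j}\le t\}$ is convex. Marginals of log-concave functions are log-concave [Prékopa, 1973]. Hence
$$s\mapsto\mathbb P\Big(\sum_je^{s_j}Z_j^2\le t\Big)$$
is log-concave. It is also symmetric, hence Schur-concave, and it decreases in each coordinate. Such a function reverses weak majorization. Therefore $\mathbb P\{Q(\pi^{\mathrm S})\le t\}\ge\mathbb P\{C_mQ(\pi)\le t\}$ for all $t$.

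**Part 2.** Apply Lemma 2 with $c_j=\varepsilon^{2j}$, and put $Q_\rho=\sum_jc_j^2Z_j^2/\rho_j$. Suppose that some $\rho$ satisfies (7) with $\Delta=(0,1)$. Then
$$\mathbb P(Q_\rho\le Ct)\ge\mathbb P(Q_{\rho'}\le t)\qquad\text{for all }\rho'\text{ and all }t .$$
Fix $k\le m$, and take $t=\varepsilon^{4k+2}$ and $\rho_j'=(1-\varepsilon)1_{\{j\le k\}}/k+\varepsilon/m$. Below, $o(1)$ refers to $\varepsilon\to0$ with $m$ fixed, and it does not depend on $\rho$ or $C$.

Let $V_k$ be the volume of the unit ball in $\mathbb R^k$ times the standard Gaussian density at the origin. Drop the terms with $j>k$ and bound the density by its maximum. This gives
$$\mathbb P(Q_\rho\le Ct)\le V_k(Ct)^{k/2}\prod_{j\le k}\frac{\sqrt{\rho_j}}{c_j}.$$

In $Q_{\rho'}$, the terms with $j>k$ have total mean at most $m^2\varepsilon t$. By Markov's inequality, their sum is at most $\sqrt\varepsilon\,t$ with probability $1-o(1)$. The event that the first $k$ terms sum to at most $(1-\sqrt\varepsilon)t$ is an ellipsoid with semi-axes at most $\varepsilon$. By independence,
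$$\mathbb P(Q_{\rho'}\le t)\ge\{1-o(1)\}V_k\,(t/k)^{k/2}\prod_{j\le k}c_j^{-1}.$$
Comparing the two bounds yields
$$\prod_{j\le k}\frac{C\rho_j}{\omega_j}\ge1-o(1),\qquad k=1,\dots,m.\tag{14}$$

Let $S_k$ be the logarithm of the left side of (14). The inequality $x-1\ge\log x$ and summation by parts give
$$C-C_m=\sum_j(C\rho_j-\omega_j)\ge\sum_j\omega_j\log\frac{C\rho_j}{\omega_j}=\omega_mS_m+\sum_{k<m}(\omega_k-\omega_{k+1})S_k\ge-o(1).$$
For $C<C_m$ this is impossible once $\varepsilon$ is small. By Lemma 2(b), for all large $L$, every $\pi$ on $\mathcal D_L$ has $R_{(0,1)}(\pi)>C$.

**Part 3.** By (5), $\lambda_j^{\mathrm D}\le m\lambda_j(\pi)$ for every $j$ and $\pi$. So $R_{(0,1)}(\pi^{\mathrm D})\le m$.

Suppose that $R_{(0,1)}(\pi^{\mathrm D})\le C$ on all the datasets of Part 2, and let $\rho$ be given by Lemma 2(b). D-optimality and Lemma 2(a) with equal stratum totals give $\prod_j\rho_j\ge m^{-m}$. This forces $\rho_j=1/m$. Then (14) with $k=1$ gives $C\ge m$ as $\varepsilon\to0$.

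Suppose instead that $R_{(0,1)}(\pi^{\mathrm P})\le C$ on all these datasets. By Lemma 2(a), (7) holds with $\rho\propto c$, and then $\rho_1\rho_2\le\varepsilon^2$. Now (14) with $k=2$ gives $4C^2\varepsilon^2\ge1-o(1)$, a contradiction.

**Size of $C_m$.** For $j\ge2$, we have $\omega_j=j^{-1}(1-1/j)^{j-1}\ge1/(ej)$ and
$$\omega_j=\max_{s>0}\int_{j-1}^jse^{-su}\,du\le\int_{j-1}^j\frac{du}{eu}.$$
Summing gives the bounds stated after Theorem 2. ∎

### A.6 Proof of Theorem 3

**Upper bound.** The bound on the mean follows from (6). Now let $\delta\le\delta_0$ and $z=z_\delta\ge\sqrt3$, and put $\tau^{\mathrm U}=\sum_j\lambda_j^{\mathrm U}$.

The variable $Q(\pi^{\mathrm U})^{1/2}$ is a convex function of a standard Gaussian vector, with Lipschitz constant $(\lambda_1^{\mathrm U})^{1/2}$. The median of such a convex function is at most its mean [Kwapień, 1994], which here is at most $(\tau^{\mathrm U})^{1/2}$. By Gaussian isoperimetry [Borell, 1975], the variable exceeds its median by $s(\lambda_1^{\mathrm U})^{1/2}$ with probability at most $1-\Phi(s)$, for every $s\ge0$.

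Take $s=\sqrt{z^2-1}$. The $\chi_1^2$ density is log-convex, hence so is its survival function. Therefore
$$\frac{2\{1-\Phi(s)\}}\delta=\frac{\mathbb P(\chi_1^2>z^2-1)}{\mathbb P(\chi_1^2>z^2)}\le\frac{\mathbb P(\chi_1^2>2)}{\mathbb P(\chi_1^2>3)}<\frac{0.158}{0.083}<2 .$$
So $1-\Phi(s)\le\delta$. For any $\lambda=\lambda(\pi)$ with sum $\tau$, Cauchy–Schwarz, (6) and (13) now give
$$\begin{aligned}q_\delta(\pi^{\mathrm U})&\le\Big[(\tau^{\mathrm U})^{1/2}+\{(z^2-1)\lambda_1^{\mathrm U}\}^{1/2}\Big]^2\\&\le\Big(\frac{\tau^{\mathrm U}}\tau+\frac{\lambda_1^{\mathrm U}}{\lambda_1}\Big)\{\tau+(z^2-1)\lambda_1\}\le2\,q_\delta(\pi).\end{aligned}$$

**Lower bound.** Given $C<2$, choose $\varepsilon\in(0,1)$ with $2/(1+\varepsilon)^2>C$. Let $c_1=\varepsilon/\sqrt3$ and $c_j=1/(m-1)$ for $j\ge2$. Then $z_{\delta_0}c_1=\varepsilon$. Choose $\delta_1<\delta_0$ so that $z_{\delta_1}c_1=1/\varepsilon$.

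For either level $\delta$, take $\rho_1'=z_\delta c_1/(1+z_\delta c_1)$ and make the other entries equal. As $m\to\infty$,
$$q_\delta(\lambda^{\rho'})/\gamma\to(1+z_\delta c_1)^2 .$$
For every $\rho$, (13) and Cauchy–Schwarz give
$$\frac{q_\delta(\lambda^\rho)}\gamma\ge\frac{z_\delta^2c_1^2}{\rho_1}+\frac1{1-\rho_1}.$$
If $\rho_1\ge1/2$, use $\delta=\delta_0$ and the second term. Otherwise use $\delta=\delta_1$ and the first term. In both cases the ratio of quantiles is at least $2/(1+\varepsilon)^2-o(1)$, uniformly in $\rho$. So for large $m$, no $\rho$ satisfies (7) with $\Delta=(0,\delta_0]$. Lemma 2(b) completes the proof. ∎
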